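# A 1/e law for evolutionary games with time-dependent selection pressure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-strategy coordination game with mixed equilibrium $x^*$, the mean-potential law makes the resident strategy resistant to replacement in large populations if $x^*>1/3$ (linear imitation, weak selection) or $x^*>1-1/\sqrt2$ (stronger-wins imitation). We ask which condition is needed when the selection pressure varies in time, independently of the population. For the stronger-wins rule the sharp threshold is $1/e$. If $x^*>1/e$ and the population is large enough, no schedule of pressures raises the time-averaged fixation probability of a mutant above the neutral value. If $x^*<1/e$, a periodic schedule does so in large populations, under every monotone imitation rule that responds to all nonzero payoff differences. For the Fermi rule the threshold is strictly greater than $1/e$.

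**Introduction.** A strategy resists replacement in a population of size $N$ if a single mutant takes over with probability below $1/N$. Nowak et al. [1] showed that, for coordination games under weak selection in large populations, this happens when the unstable equilibrium satisfies $x^*>1/3$. The condition extends to a wide class of reproduction schemes [2]. Nałęcz-Jawecki and Miękisz [3] derived it from a mean-potential law, which compares the potential at the resident state with its average. For the stronger-wins rule they found the threshold $1-1/\sqrt2$.

In these laws the potential does not change in time. Changing environments have been studied through noise in the selection strength [4], environment-dependent payoffs [5], and invasion tests with random payoffs [6]. Closest to our question is the work of Ashcroft, Altrock and Galla [7]. They found that switching between a coordination game and a coexistence game can give a higher fixation probability than either game alone. These works prescribe a model of the environment.

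Here the game is fixed and only the height of the potential varies, but it may do so arbitrarily. We determine, for the stronger-wins rule and large $N$, which residents withstand *all* such variations. We know of no earlier threshold of this kind. The proof covers schedules of any speed and strength, and its conclusion is an exact inequality for finite populations.

**Pairwise comparison dynamics.** Let $k$ of the $N$ players use strategy $A$ and the others use $B$. Put $x=k/N$. The payoff difference $f_A(x)-f_B(x)$ is a positive multiple of $x-x^*$, where $0<x^*<1$.

We take the dynamics of [3], with comparisons occurring at Poisson rate $2N^2$. Then $k\to k\pm1$ at rate
$$d_k\,(1\pm g_k(t)),\qquad d_k=k(N-k),\qquad g_k(t)=g_{w(t)}\big(f_A(k/N)-f_B(k/N)\big).$$
The imitation rule $g_w$ is antisymmetric and non-decreasing, with $|g_w|\le1$ and $g_0=0$. The stronger-wins rule is $g_w(\Delta)=w\operatorname{sgn}\Delta$ and the linear rule is $g_w(\Delta)=w\Delta/\Delta_{\max}$, both with $0\le w\le1$. The Fermi rule is $g_w(\Delta)=\tanh(w\Delta/2)$ with $w\ge0$.

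A *schedule* is any measurable function $w(t)$, chosen without reference to the state of the population. Walks with ordered biases can be coupled so that they stay ordered. Hence increasing the $g_k(t)$ can only increase fixation probabilities.

**Evolutionary stability.** Let $\rho(t)$ be the fixation probability of one $A$-player introduced at time $t$. Mutants do not choose when to arrive, so we consider
$$\bar\rho=\limsup_{T\to\infty}\frac1T\int_0^T\rho(t)\,dt .$$
We call $B$ **protected** if $\bar\rho\le1/N$ for every schedule. The schedule $w\equiv0$ always gives equality.

**The 1/e law.**

*(a) Let $x^*<1/e$, and suppose that for some $w_0$ we have $g_{w_0}(\Delta)>0$ whenever $\Delta>0$. Alternate $w=0$ for time $L$ with $w=w_0$ for time $N^{-1/2}$. Then*
$$\liminf_{N\to\infty}N\bar\rho\ \ge\ 1+\frac1L\left(\ln\frac1{ex^*}-\frac{e^{-2L}}{2x^*}\right).$$
*The right side exceeds $1$ for large $L$, so $B$ is not protected in large populations.*

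*(b) Let $x^*>1/e$ and use the stronger-wins rule. There is $N_0(x^*)$ such that $B$ is protected for all $N\ge N_0$.*

The constant has a simple origin. During neutral drift, mutant lineages accumulate with frequency spectrum $dx/x$. Left alone, they would yield $\int_0^1x\,dx/x=1$ fixation. An episode of selection fixes all those above $x^*$ and yields $\ln(1/x^*)$ instead. Part (b) says that for $x^*>1/e$ no more elaborate schedule can turn this loss into a gain.

**Episodes of selection.** We prove (a). Introduce mutants at rate $N$, each into its own copy of the population, as in the Poisson random field model [8]. Let $p_k$ be the expected number of copies in state $k$. Under neutral drift, $p_k=1/k$ is stationary for $0<k<N$.

Start with no copies at the beginning of a neutral phase. The neutral generator annihilates $k$ and sends $d_k$ to $-2d_k$. So at the end of the phase $p_k\le1/k$ for $k<N$, and
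$$\sum_{k\le N}kp_k=NL,\qquad \sum_{k<N}d_k\Big(\frac1k-p_k\Big)=e^{-2L}\,\frac{N(N-1)}2 .$$
If $u_k$ is the fixation probability from state $k$ at the start of the episode, then
$$N\int_0^L\rho(t)\,dt=L+\sum_{k<N}p_k\Big(u_k-\frac kN\Big).\tag{1}$$

Fix $x^*<x'<x''<1$. During the episode, $g_k\ge\delta>0$ for $k\ge Nx'$. By gambler's ruin, a walk started at $k\ge Nx''$ falls below $Nx'$ during the episode with exponentially small probability. Until it does, $(N-k)e^{2\delta x'Nt}$ is a supermartingale. Hence $u_k\to1$ uniformly for $k\ge Nx''$.

Using $u_k\ge0$ for the other states, we bound the sum in (1) from below by
$$\ln\frac1{x''}-1-\frac{e^{-2L}}{2x''}-o(1).$$
Divide by the period $L+N^{-1/2}$ and let $N\to\infty$, then $x''\downarrow x^*$. This proves (a). ∎

**A stream of mutants.** We now prepare the proof of (b). By monotonicity we may assume $1/e<x^*\le1/2$ and take
$$g_k(t)=w(t)s_k,\qquad s_k=\operatorname{sgn}(k-K),\qquad K=\lfloor Nx^*\rfloor .$$
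For large $N$ we have $N/3\le K\le N/2$.

Introduce mutants at rate $N$ at all times, now starting from $p_k(0)=1/k$ for $1\le k\le N$. Define
$$v_k=\frac{d_kp_k}{N},\qquad n_j=\sum_{k=j+1}^Np_k-t-1\quad(0\le j<N),$$
with $v_0=v_N=0$. The sequence $n_j$ is non-increasing in $j$. The master equation gives
$$\dot n_j=d_j(n_{j-1}-n_j)-d_{j+1}(n_j-n_{j+1})+N\mathbf 1_{j=0}-1+Nw\,(s_jv_j+s_{j+1}v_{j+1}).\tag{2}$$
The initial sequence $n_j(0)$ is stationary when $w=0$.

*Lemma 1. At all times $v_k\le1+v_k^{(2)}$, where $v_k^{(2)}\ge0$ and $\sum_kv_k^{(2)}\le3$. In particular $v_k\le4$ and $\sum_{k<N}p_k\le8(1+\ln N)$.*

*Proof.* Split $p=p^{(1)}+p^{(2)}$. The first part carries the initial data and receives mutants at rate $N(1-w)$. The second starts from zero and receives them at rate $Nw$.

For $0<k<N$ the first part satisfies
$$\dot v_k^{(1)}=d_k\big[(1+ws_{k-1})v^{(1)}_{k-1}+(1-ws_{k+1})v^{(1)}_{k+1}-2v^{(1)}_k\big],$$
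if we use the boundary values $v_0^{(1)}=1$ and $v_N^{(1)}=0$. Since $s_{k-1}\le s_{k+1}$, the constant $1$ is a supersolution. Thus $v_k^{(1)}\le1$.

For the second part put $r_k=\min\{k/K,\,(N-k)/(N-K)\}$. The generator sends $r_k$ to $-2w(N-k)r_k$ for $k<K$, to $-N$ for $k=K$, and to $-2wkr_k$ for $k>K$. Each value is at most $-\frac23Nwr_k$. So $Z=\sum r_kp_k^{(2)}$ obeys $\dot Z\le Nw(1/K-2Z/3)$, and $Z\le3/(2K)$. Finally, $d_k/N\le2Kr_k$. ∎

Our aim is to show that $\sum_jn_j\le0$ at all times. We do this by controlling averages of $n$ over two families of intervals, each of which supplies the hypothesis needed for the other.

**Symmetric intervals.** For $0\le i\le N/2$ let $S_i=\sum_{j=i}^{N-1-i}n_j$.

*Lemma 2. If $n_{K-1}\le0$ during $[0,T]$, then all $S_i\le0$ during $[0,T]$.*

*Proof.* Initially $n_j$ is convex in $j$ and has sum zero, so all $S_i(0)\le0$. For $i\ge K-1$ the claim follows from monotonicity in $j$.

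For $i\le K-2$, sum (2) over $j$ and then sum by parts:
$$\dot S_i\le d_i\big[(1-w)S_{i-1}-2S_i+(1+w)S_{i+1}\big]+2w\sum_{j=i}^{N-1-i}(s_{j+1}d_{j+1}-s_jd_j)\,n_j .$$
The first term is absent when $i=0$. The coefficient of $n_j$ equals $-|N-1-2j|$ for $j\le K-2$. For $j\ge K-1$ it is at least that large, and there $n_j\le0$. Hence the last sum is at most
$$-\sum_{j=i}^{N-1-i}|N-1-2j|\,n_j=-(N-1-2i)S_i+2\sum_{i<l<N/2}S_l .$$
We have obtained a system of linear differential inequalities with nonnegative off-diagonal coefficients. Such a system preserves nonpositivity. ∎

**Expanding intervals.** Put
$$D(x)=x(1-x),\qquad \ell(x)=-1-\ln x .$$
The function $\ell$ is the large-$N$ limit of the initial profile. Take a centre $a=\sin^2(\theta/2)$ with $0<\theta<\pi/2$, and define
$$\alpha(z)=\sin^2\frac{(\theta-z)^+}2,\qquad \beta(z)=\sin^2\frac{\theta+z}2,\qquad 0\le z\le\pi-\theta.\tag{3}$$
These intervals grow from the point $a$ to $[0,1]$. They are inspired by the set-valued duals of Diaconis and Fill [9], and we will use them in a two-point maximum principle in the spirit of [10].

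Call a locally Lipschitz function $n$ on $(0,1)$ *admissible* if $v=-Dn'$ takes values in $[0,1]$, $n(a)\le0$, and $\int_u^{1-u}n\le0$ for all $0\le u\le1/2$. The next lemma says that selection lowers the average of an admissible profile when that average touches a barrier.

*Lemma 3. Given $1/e<x_1<1/2$, there are $a\in(1/e,x_1)$ and $0<\eta<\ln(ea)$ with the following property. Let $n$ be admissible, and let $[\alpha,\beta]$ be an interval (3) with $x_1\le\beta<1$. Suppose that $M=n-\ell-\eta(1-x)$ satisfies*
$$\int_\alpha^\beta M=0,\qquad M(\beta)\ge0,\qquad \sqrt{D(\alpha)}\,M(\alpha)+\sqrt{D(\beta)}\,M(\beta)=0\ \text{ if }\alpha>0.\tag{4}$$
*Then $\Sigma:=\int_\alpha^\beta\operatorname{sgn}(x-a)\,v(x)\,dx<0$.*

*Proof.* Write $\epsilon=1-\beta$, $\gamma=1-\alpha-\beta>0$ and $J=\int_\alpha^\beta n$.

*Step 1: two bounds on $\Sigma$.* Integration by parts gives
$$\Sigma=-D(\alpha)n(\alpha)-D(\beta)n(\beta)-(2\beta-1)J+R,$$
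$$R=2D(a)n(a)+2\int_\alpha^a(x-\epsilon)n+2\int_a^\beta(\beta-x)n .$$
The boundary term at $\alpha$ vanishes if $\alpha=0$. We claim that
$$R\le-G,\qquad G=2\int_\alpha^\epsilon(\epsilon-x)\,n^+(x)\,dx .$$
If $\epsilon\le a$, the integrals in $R$ restricted to $[\epsilon,\beta]$ contribute at most
$$2\int_\epsilon^\beta\min(x-\epsilon,\beta-x)\,n=2\int_\epsilon^{1/2}du\int_u^{1-u}n\le0 .$$
If $\epsilon>a$, the last integral in $R$ is nonpositive. In both cases it remains to treat $[\alpha,\min(a,\epsilon)]$. There $n\ge n^++n(a)$, and the integral of $\epsilon-x$ is at most $D(a)$. Since $n^+=0$ beyond $a$, the claim follows.

Monotonicity of $n$ gives two lower bounds on $G$. First, by Chebyshev's integral inequality,
$$G\ge\gamma\int_\alpha^\epsilon n^+\ge\gamma J.$$
The last step uses $\int_\epsilon^\beta n\le0$ if $\beta\ge1/2$, and $\epsilon\ge\beta$ otherwise. Second, for any $\xi\in[\alpha,\epsilon]$,
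$$G\ge\kappa\,n(\xi),\qquad \kappa=(\xi-\alpha)(2\gamma-\xi+\alpha).$$

Now define
$$I=\int_\alpha^\beta\ell=\alpha\ln\alpha-\beta\ln\beta,\qquad E=D(\alpha)\ln(e\alpha)+D(\beta)\ln(e\beta),$$
$$F=E-(\beta-\alpha)I,\qquad C=\sqrt{D(\alpha)}\big(\sqrt{D(\beta)}-\sqrt{D(\alpha)}\big)\ge0 .$$
Put $\mu=-M(\alpha)\ge0$, or $\mu=0$ if $\alpha=0$. By (4), we have $I\le J\le I+\eta$, and the two boundary terms in $\Sigma$ add up to at most $E-C\mu$. The first bound on $G$ therefore gives
$$\Sigma\le F.\tag{5}$$
When $\alpha=0$ we have $F=\beta(1-\beta+\ln\beta)<0$, and we are done.

When $\alpha>0$, the bound $v\le1$ gives
$$n(\xi)\ge\lambda-\mu,\qquad \lambda=\ell(\xi)-\ln\frac{1-\alpha}{1-\xi}.$$
If $\kappa\le C$, the second bound on $G$ then gives
$$\Sigma\le F+\gamma I-\kappa\lambda+\eta.\tag{6}$$

*Step 2: a rational parametrization.* Put
$$y=\frac{\tan(z/2)}{\tan(\theta/2)}\in(0,1],\qquad q=\frac a{1-a},\qquad c=1-2a,\qquad h=1+qy^2 .$$
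Then
$$\alpha=\frac{a(1-y)^2}h,\qquad \beta=\frac{a(1+y)^2}h,\qquad \gamma=\frac{c(1-qy^2)}h,\qquad C=\frac{2acy(1-y)(1+qy)}{h^2}.$$
Choose $\xi=a(1-y)/h$. This gives
$$\kappa=\frac{ay(1-y)}{h^2}\big[2c(1-qy^2)-ay(1-y)\big]\le C .$$
The requirement $\xi\le\epsilon$ holds when $a/4\le c(1-q)$, which is true for $a$ near $1/e$.

We will show that, at $a=1/e$,
$$F<0\ \text{ for }\tfrac23\le y\le1,\qquad F+\gamma I-\kappa\lambda<0\ \text{ for }0<y\le\tfrac23.\tag{7}$$
For $a$ near $1/e$, the condition $\beta\ge x_1$ keeps $y$ away from zero. By continuity and compactness, (5)–(7) then prove the lemma for $a$ slightly above $1/e$ and small $\eta$.

*Step 3: proof of (7).* Now $q=0.581976\ldots$ and $c=0.264241\ldots$. Put $Y=y^2$ and $U(y)=(1+y)^2(1+qy)^2$. We have
$$F=\beta(1-\alpha)\ln(e\beta)+\alpha(1-\beta)\ln(e\alpha)-(\beta-\alpha)^2=\frac{a(1-a)}{h^2}\,W,$$
$$W=U(y)\ln\frac{(1+y)^2}h+U(-y)\ln\frac{(1-y)^2}h-16qY .$$
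For $m\ge5$, the coefficient of $y^m$ in $U(y)\ln(1+y)$ is
$$(-1)^{m+1}\int_0^1u^{m-5}(1-u)^2(u-q)^2\,du .$$
So dropping the terms beyond $y^6$ in the even part gives an upper bound. We also use $\ln(1+u)\ge u(1+u/2)/(1+u+u^2/6)$ for $u\ge0$. The result is
$$\frac WY\le6-8q+\Big(6q^2+\frac{8q}3-\frac13\Big)Y-\frac{1-4q+5q^2}{15}Y^2-\frac{q(2+qY)\big(1+(1+4q+q^2)Y+q^2Y^2\big)}{1+qY+q^2Y^2/6}.$$
Put the right side over its denominator, which is at least $1$. To five decimals, the numerator is
$$0.18023-0.57338\,Y+0.30729\,Y^2+0.05461\,Y^3-0.00138\,Y^4 .$$
On $[0,1]$ it is at most $0.181-0.573Y+0.362Y^2$. This convex quadratic is negative at $Y=4/9$ and at $Y=1$, which proves the first half of (7).

For $Y\le4/9$ the quadratic is at most $0.181(1-9Y/4)$. Hence
$$F\le\frac{ay^2}{h^2}\,(0.115-0.258y^2).$$
The odd part of $(1+y)^2\ln(1+y)$ is $y+y^3/3$ plus positive terms. Therefore $I\le(4ay/h)(\ln h-y^2/3)$, and $\ln h\le qy^2$ gives
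$$\gamma I\le\frac{ay^2}{h^2}\,4c\Big(q-\frac13\Big)y(1-qy^2)\le\frac{ay^2}{h^2}\,(0.263y-0.15y^3).$$

Next,
$$\ell(\xi)=\ln h-\ln(1-y)\ge y^2\ln(1+q)+y+\frac{y^2}2,\qquad \ln\frac{1-\alpha}{1-\xi}\le\frac{\xi-\alpha}{1-\xi}\le qy(1-y).$$
Thus $\lambda\ge0.4y+1.5y^2$. The square bracket in $\kappa$ is at least $0.5-0.3y$, because the difference is a convex quadratic with negative discriminant. So
$$\kappa\lambda\ge\frac{ay^2}{h^2}\,(1-y)(0.5-0.3y)(0.4+1.5y).$$

Combining the three estimates,
$$\kappa\lambda-F-\gamma I\ge\frac{ay^2}{h^2}\,\big(0.085+0.167y-0.822y^2+0.6y^3\big).$$
On $[0,2/3]$ this cubic first increases and then decreases, and both endpoint values exceed $0.008$. This proves (7). ∎

**Protection under every schedule.** We now prove (b). Fix $x_1\in(1/e,x^*)$ and take $a,\eta$ from Lemma 3. We will show that $S_0(t)\le0$ for all $t$ once $N$ is large. This inequality passes to $L^1_{\rm loc}$ limits of schedules, so we may assume that $w$ is continuous. Every $o(1)$ below is uniform in time and in the schedule.

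*Step 1: an exact equation on $[0,1]$.* Let
$$b_j(x)=\binom{N-1}{j}x^j(1-x)^{N-1-j},\qquad \tilde n(x,t)=\sum_jn_j(t)b_j(x),$$
$$M_N(x,t)=\tilde n(x,t)-\tilde n(x,0)-\eta(1-x).$$
The usual sampling relation between the Moran and Wright–Fisher models is the identity
$$(Db_j')'=d_j(b_{j-1}-b_j)-d_{j+1}(b_j-b_{j+1}).$$
Together with (2), it gives
$$\partial_tM_N=(DM_N')'-\eta(1-2x)+Nw\sigma,\qquad \sigma=\sum_j(s_jv_j+s_{j+1}v_{j+1})\,b_j.\tag{8}$$
Only terms with $j\ge K$ can contribute positively to $\sigma$. Lemma 1 and a binomial tail bound therefore give
$$N\sigma(x,t)\le o(1)\qquad\text{for }x\le x_1.\tag{9}$$

Put $\Psi(z,t)=\int_{\alpha(z)}^{\beta(z)}M_N$. We claim that for all large $N$ and all $t$,
$$M_N<0\ \text{ on }[0,a],\qquad \Psi<0\ \text{ for }0<z\le\pi-\theta.\tag{10}$$
Both inequalities hold at $t=0$. The ratio $\Psi/(\beta-\alpha)$ extends continuously to $z=0$ with value $M_N(a)$. So if (10) fails, it fails at a first time $T>0$.

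During $[0,T]$ we have $\tilde n(a,t)\le\ell(a)+\eta+o(1)$, and $\ell(a)+\eta<0$. Monotonicity, Lemma 1 and the binomial tail bound give $n_{K-1}\le\tilde n(a,t)+o(1)$. Hence Lemma 2 applies on $[0,T]$.

*Step 2: no contact in $[0,a]$.* Suppose $M_N(x,T)=0$ for some $x\le a$. If $x<a$, then $(DM_N')'\le0$ at $x$, because $x$ is a maximum point. This includes $x=0$, where $(DM_N')'=M_N'$.

If $x=a$, then $M_N'(a)\ge0$. Expanding $\Psi\le0$ to order $z^3$ gives $DM_N''+\frac32(1-2a)M_N'\le0$ at $a$, so again $(DM_N')'\le0$.

In both cases (8) and (9) give $\partial_tM_N\le-\eta(1-2a)+o(1)<0$. This is impossible at a first contact.

*Step 3: contact on an interval.* Thus $\Psi(z,T)=0$ for some $z>0$. The interval is not $[0,1]$, because $\int_0^1M_N=S_0/N-\eta/2<0$.

If $z<\theta$, the condition $\partial_z\Psi=0$ says that
$$m:=\sqrt{D(\beta)}\,M_N(\beta)=-\sqrt{D(\alpha)}\,M_N(\alpha)\ge0 .$$
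The second-order condition is
$$0\ge\partial_z^2\Psi=\big[DM_N'\big]_\alpha^\beta+m\big(\cot(\theta+z)+\cot(\theta-z)\big).$$
The sum of cotangents is positive because $2\theta<\pi$. Hence $[DM_N']_\alpha^\beta\le0$.

If $z\ge\theta$, then $\alpha=0$, $M_N(\beta)=0$ and $M_N'(\beta)\le0$, which gives the same conclusion. At $z=\theta$ we use that $\Psi$ is $C^1$ in $z$ and take the second derivative from the right.

Since $\partial_t\Psi\ge0$ at a first contact, (8) yields
$$Nw\int_\alpha^\beta\sigma\ \ge\ \eta(\beta-\alpha)(1-\alpha-\beta)>0.\tag{11}$$
By (9), this forces $\beta>x_1$ when $N$ is large.

*Step 4: such contacts cannot occur for arbitrarily large $N$.* Suppose they do, with a schedule and a time $T$ for each $N$. Along a subsequence the intervals converge, and the step functions $v_{\lfloor Nx\rfloor}(T)$ converge weak-$*$ to a function $v$. By Lemma 1, $0\le v\le1$.

Both $n_{\lfloor Nx\rfloor}$ and $\tilde n(x)$ differ from their values at $x=1/2$ by at most a constant times $1+|\ln D(x)|$. Their values at $1/2$ are bounded, because $\Psi(z,T)=0$ and $\beta-\alpha\ge x_1-a$. Along a further subsequence the step functions $n_{\lfloor Nx\rfloor}$ therefore converge, locally uniformly and in $L^1$, to a function $n$ with $-Dn'=v$. By the law of large numbers $\tilde n$ has the same limit, and likewise $\tilde n(\cdot,0)\to\ell$.

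The limit $n$ is admissible, by Lemma 2 and because $n(a)\le\ell(a)+\eta<0$. The limiting interval has $\beta<1$, since $\int_0^1\big(n-\ell-\eta(1-x)\big)\le-\eta/2$. Conditions (4) follow from Step 3.

Finally, $Nb_j$ is a probability density concentrating at $j/N$. So (11) gives
$$0\le\lim\frac12\int_\alpha^\beta\sigma=\int_\alpha^\beta\operatorname{sgn}(x-x^*)\,v\le\Sigma .$$
This contradicts Lemma 3 and proves (10).

*Step 5: conclusion.* By (10) and the estimate at the end of Step 1, Lemma 2 applies for all times. Thus $S_0=\sum_kkp_k-N(t+1)\le0$, and so $p_N(t)\le t+1$.

A mutant introduced before time $T$ can fix only if it is not extinct at $T$. By Lemma 1,
$$N\int_0^T\rho(t)\,dt\le\sum_{k=1}^Np_k(T)\le T+9+8\ln N .$$
Hence $\bar\rho\le1/N$. ∎

**Discussion.** For constant $w$, the standard birth–death formula reads
$$\frac1\rho=\sum_{j=0}^{N-1}e^{\varphi_j},\qquad \varphi_j=\sum_{k=1}^j\ln\frac{1-g_k}{1+g_k}.$$
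For the stronger-wins and Fermi rules, changing $w$ only rescales $\varphi$. By Jensen's inequality, the mean-potential law is then sufficient for $\rho<1/N$ at every constant $w>0$.

Consider a large population with $1-1/\sqrt2<x^*<1/e$ under the stronger-wins rule, or with $1/3<x^*<1/e$ under the Fermi rule. Every constant positive pressure disfavours the mutant, yet switching that same pressure on and off favours it. This is an effect of Parrondo type [11], and it requires no change in the game.

Monotonicity extends (b) to all biases with $g_k(t)\le w(t)\operatorname{sgn}(k/N-x^*)$. In particular, it covers stronger-wins dynamics in multi-player games with time-dependent payoffs. The only requirement on the payoffs is that $B$ always earns strictly more than $A$ when $x\le x^*$, for some fixed $x^*>1/e$.

**Other directions.** For $x^*\ge1/2$, $B$ is protected under every rule. By monotonicity it suffices to take $x^*=1/2$. Below $N/2$ the walk is a supermartingale, so it reaches $N/2$ with probability at most $2/N$. From there it fixes with probability at most $1/2$, by symmetry. For odd $N$, replace jumps across the middle by twice as frequent fair choices between the two central states. Thus the large-$N$ threshold of every rule covered by (a) lies in $[1/e,1/2]$, and the stronger-wins rule attains the minimum.

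The Fermi rule does not attain it. Consider an episode made of two stages of constant pressure, with durations of order $1/N$. By Kurtz's law of large numbers [12], as $N\to\infty$ the episode moves $x$ to $\Phi(x)$, obtained by following $\dot x=2x(1-x)g$. In (1), let $L\to\infty$ and then $N\to\infty$. Fatou's lemma shows that $B$ is unprotected for large $N$ whenever
$$\Gamma=\int_0^1\frac{\Phi(x)}x\,dx-1>0 .$$
At $x^*=1/e$,
$$\Gamma=\int_0^{x^*}\frac{\Phi}{x}\,dx-\int_{x^*}^1\frac{1-\Phi}x\,dx .$$

Let the first stage have $g=\operatorname{sgn}(x-x^*)$ and unit length in the time of the flow. It empties a neighbourhood of $x^*$. Let the second stage have $w=1$ and length $\tau$, and write $g_-$ and $g_+$ for the values of $|g|$ at $x=0$ and $x=1$. The first integral is then at least a positive constant times $e^{-2g_-\tau}$, while the second is $O(e^{-2g_+\tau})$. Since $x^*<1/2$, we have $g_+>g_-$, so $\Gamma>0$ for large $\tau$. By dominated convergence, this persists when the first stage uses a large finite Fermi pressure and $x^*$ is slightly above $1/e$.

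We have not determined the exact thresholds of the Fermi and linear rules. The borderline case $x^*=1/e$ of the stronger-wins rule is also open, and our proof gives no explicit value of $N_0$.

**Summary.** In large populations with time-dependent selection pressure, the law of $1-1/\sqrt2$ for stronger-wins imitation is replaced by a sharp law of $1/e$. Below $1/e$, periodic episodes of selection favour the mutant under every monotone rule that responds to all nonzero payoff differences, so the $1/3$ condition does not ensure protection. Above $1/e$, the stronger-wins rule protects the resident against every schedule.
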